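\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{hyp}{H}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf When decentralized adaptation requires linear parametrization: controller order under regressors of unrestricted rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states a local adaptive controller must have. Each subsystem has a scalar error and a matched uncertainty. The regressor is measured and bounded, but other subsystems may move it at any rate. Controllers are locally Lipschitz uniformly in time, and must give bounded states and a square-integrable error under square-integrable disturbances. If the uncertainty is analytic in the parameters and at least two of them are essential, the least order is $r$ or $r-1$, where $r$ is the number of unknown constants in the shortest \emph{linear} re-parametrization. Thus no finite order suffices unless such a re-parametrization exists. We also find the least order, within one, for every continuous uncertainty that is odd in the regressor. For couplings with integral bounds, arbitrarily weak coupling destroys boundedness below our lower bound, while order $r+1$ tolerates any coupling strength. For monotone parametrizations with Lipschitz slope, the obstruction disappears when the rate of the regressor is bounded.

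{\it Keywords:} nonlinear parametrization; decentralized adaptive control; controller order; overparametrization; fundamental limitations
\end{abstract}

\section*{Notation}

We write $\R_+=[0,\infty)$ and $(s)_+=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. The norms of a signal in $L_2[0,T]$, $L_\infty[0,T]$ and $L_2=L_2(\R_+)$ are $\|\cdot\|_{2,T}$, $\|\cdot\|_{\infty,T}$ and $\|\cdot\|_2$. Smooth means infinitely differentiable.

For a compact set $Y$, let $C(Y)$ be the space of continuous real functions on $Y$. An \emph{$m$-flat} is an affine subspace of $C(Y)$ of dimension at most $m$. For nonempty $\mathcal G\subset C(Y)$ put
\begin{align*}
r(\mathcal G)&=\min\{m:\ \mathcal G\text{ lies in one $m$-flat}\},\\
r^*(\mathcal G)&=\min\{m:\ \mathcal G\text{ lies in a countable union of $m$-flats}\},
\end{align*}
with $\min\emptyset=\infty$.

\section{Introduction}

A controller in an interconnected system has little influence on the signals that enter its own uncertainty. Classical decentralized adaptation \cite{Ioannou,Gavel} copes with this well. If the uncertainty is linear in $r$ unknown constants, then $r$ integrators make the error square-integrable. They do so for every bounded regressor and every disturbance of finite energy, with gains that do not depend on how the regressor moves.

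Much work has sought a comparable theory for nonlinear parametrizations, using convexity \cite{Annaswamy}, domination \cite{Lin} or monotonicity \cite{TPL,Liu,BS}. Tyukin and van Leeuwen \cite{TL} carried the monotone approach over to interconnections, with the aim of compensating the uncertainty without dominating it. Their algorithms have one integrator per parameter, but they require a partial differential equation to be solvable \cite[Assumption 5]{TL}. This requirement typically fails when a neighbor drives the regressor. In other settings such equations have been avoided by adding states to the controller \cite{finite,Karagiannis}. It is natural to ask whether a finite extension always suffices, and how large it must be.

We show that in general none suffices, and we determine the number of states needed. For analytic uncertainties with at least two essential parameters, and regressors of unrestricted rate, \emph{no locally Lipschitz controller saves more than one state over linear overparametrization}. The Lipschitz condition is uniform in time, and the goal is the classical one above, with all states bounded. For analytic uncertainties that are odd in the regressor, not even one state can be saved. In this setting no controller of finite order exists for Monod kinetics, or for the monotone nonlinearity used as the example in \cite{TL}. For the latter, two states suffice when the regressor has bounded rate, whereas no time-invariant controller of finite order suffices if the rate may grow to infinity, however slowly.

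The closest negative results that we know come from output regulation. Bin, Astolfi and Marconi \cite{Bin} exhibit problems in which no smooth finite-dimensional regulator withstands all small continuous perturbations of the plant. Our uncertainty, in contrast, is a known family with finitely many parameters. Zha and Zhang \cite{Zha} show that a finite linear parametrization characterizes the existence of a finite-dimensional \emph{linear internal model} for linear time-varying plants. Our controllers are nonlinear and have no prescribed structure. Our bounds are consistent with two known constructions. The estimator of \cite{Ortega} avoids extra parameter estimates but filters the whole extended regressor, and the kernel controller of \cite{BTS} has an infinite-dimensional state.

Section 2 poses the problem. Section 3 treats a single subsystem, and Section 4 treats interconnections and the role of the rate. Section 5 concludes, and Section 6 contains the proofs.

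\section{Problem Formulation}

A subsystem is described by
\begin{equation}\label{plant}
\dot\psi=f(\x,\theta)+u+\eps(t),\qquad \dot\x=\gamma(t).
\end{equation}
The error $\psi\in\R$ and the regressor $\x$ are measured, and $u\in\R$ is the control. The unmeasured signals $\eps$, $\gamma$ are the values of the interconnection terms. The regressor stays in a compact convex set $X\subset\R^p$, and the unknown constant $\theta$ lies in a compact set $\Omega\subset\R^d$. The function $f:X\times\Omega\to\R$ is known and continuous. Throughout, regressors $\x(t)$ are smooth and disturbances $\eps(t)$ are continuous.

System (\ref{plant}) is an instance of the model of \cite{TL}, with $(\psi,\x)$ as the part of the state that is affected by uncertainty and coupling. Known terms, including any target dynamics, are absorbed into $u$.

A \emph{controller of order $n$} is a system
\begin{equation}\label{controller}
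\dot\z=A(\z,\psi,\x,t),\qquad u=U(\z,\psi,\x,t),\qquad \z\in\R^n,
\end{equation}
that satisfies Assumption \ref{gain} below. The designer chooses $\z(0)$, possibly using $\psi(0)$ and $\x(0)$. We write $\w=(\z,\psi)$.

\begin{problem}\label{local}\normalfont
Find a controller such that, for every $\theta\in\Omega$, every $\psi(0)$, every regressor and every $\eps\in L_2$, the state $\w$ is bounded on $\R_+$ and $\psi\in L_2$.
\end{problem}

The least order of a solution is denoted by $n_{\min}$, with $n_{\min}=\infty$ if there is none.

Now take $q\ge2$ subsystems, each with its own data $f_i,X_i,\Omega_i$ and its own controller. Fix $\beta,C>0$. A \emph{motion} is a closed-loop solution on an interval $[0,T^*)$, for some parameters, regressors and disturbances, along which
\begin{equation}\label{coupling}
\|\eps_i\|_{2,T}\le C+\beta\sum_{j\ne i}\|\psi_j\|_{2,T},
\qquad i=1,\dots,q,\quad T<T^*.
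\end{equation}
This is the integral form of the coupling condition of \cite{TL}, which is the form used in the example there. As in \cite{TL}, it restricts only the part of the coupling that acts on the error.

\begin{problem}\label{network}\normalfont
Find local controllers such that

1) every motion is bounded, so that no finite escape occurs;

2) all $\psi_i(t)$ tend to zero along every motion with $T^*=\infty$.
\end{problem}

\section{Assumptions and properties of the decoupled systems}

Let $B=\max|f|$. The relay $u=-\psi-B\operatorname{sign}\psi$ suppresses any uncertainty of this size without adapting to it. A question about order therefore makes sense only if infinite gain is excluded.

\begin{assume}[Finite gain on bounded sets]\label{gain}
The functions $A$, $U$ are continuous. On every ball $\|\w\|\le R$ they are bounded and Lipschitz in $\w$, uniformly in $\x\in X$ and $t\ge0$.
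\end{assume}

Relays and boundary layers that shrink to zero with time violate this assumption. Large gains, adaptively increased gains, filters, observers, proportional terms in the estimate and bounded probing signals are allowed.

Put $f_\theta=f(\cdot,\theta)$, $\mathcal F=\{f_\theta:\theta\in\Omega\}$, $r=r(\mathcal F)$ and $r^*=r^*(\mathcal F)$. Thus $r$ is the least dimension of a linear re-parametrization
\begin{equation}\label{linear}
f(\x,\theta)=g(\x)+\phi(\x)^Ta(\theta),\qquad a(\theta)\in\R^r.
\end{equation}
We shall refer to the following properties.

\begin{hyp}[Balance]\label{balance}
For some Borel probability measure $\mu$ with support $X$, the mean $\int f_\theta\,d\mu$ does not depend on $\theta$.
\end{hyp}

\begin{hyp}[Analyticity]\label{analytic}
The set $\Omega$ is the closure of a connected open set $O$, and $f(\x,\cdot)$ is real analytic on $O$ for every $\x$.
\end{hyp}

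\begin{hyp}[Two essential parameters]\label{two}
For some $\x_1,\x_2\in X$ and $\theta^0\in O$, the gradients $\nabla_\theta f(\x_1,\theta^0)$ and $\nabla_\theta f(\x_2,\theta^0)$ are linearly independent.
\end{hyp}

Property H\ref{balance} holds, for example, whenever $X=-X$ and $f$ is odd in $\x$.

For a Borel probability measure $\mu$ with support $Y\subset X$ and a number $c$, define the \emph{section}
\[
\mathcal F_{\mu,c}=\Big\{f_\theta|_Y:\ \theta\in\Omega,\ \int f_\theta\,d\mu=c\Big\}.
\]
Our lower bound is
\begin{equation}\label{rho}
\rho=\sup r^*(\mathcal F_{\mu,c}),
\end{equation}
where the supremum is over all nonempty sections.

The upper bounds come from two algorithms. If $r<\infty$, there is the classical controller
\begin{equation}\label{classical}
u=-\lambda\psi-g(\x)-\phi(\x)^T\hat a,\qquad
\dot{\hat a}=\psi\phi(\x),\qquad\lambda>0.
\end{equation}
If $r^*<\infty$, cover $\mathcal F$ by flats $\{g_m+\phi_m^Ta:a\in\R^{r^*}\}$, $m\ge1$, with $g_m\in\mathcal F$ and $\|\phi_m(\x)\|\le1$. For $j\ge1$, define $m(j)$ by requiring $j/2^{m(j)-1}$ to be an odd integer. Put
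\[
\big(g(\x,k),\phi(\x,k)\big)=\big(g_{m(j)}(\x),\phi_{m(j)}(\x)\big)
\quad\text{for }4^j\le k\le2\cdot4^j.
\]
Interpolate linearly in $k$ between these intervals, and keep the functions constant in $k$ for $k\le4$. The second controller, of order $r^*+1$, is
\begin{equation}\label{switch}
\begin{aligned}
u&=-k\psi-g(\x,k)-\phi(\x,k)^T\hat a,\\
\dot{\hat a}&=\psi\phi(\x,k)-(\|\hat a\|^2-k)_+\hat a,
&\hat a(0)&=0,\\
\dot k&=\psi^2,& k(0)&=1.
\end{aligned}
\end{equation}
It combines gain adaptation, as in \cite{Gavel}, with a search through a list of models, as in \cite{Martensson}.

\begin{theorem}[Least order for one subsystem]\label{order}
For system (\ref{plant}) the following hold.

P1) $n_{\min}\le\min\{r,r^*+1\}$.

P2) $n_{\min}\ge\rho$. More precisely, fix a controller of order $n<\rho$, an initial state and $\delta>0$. There are $\theta\in\Omega$, a regressor and a disturbance with $\|\eps\|_2\le\delta$ for which $\w$ is unbounded or $\psi\notin L_2$.

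P3) Under H\ref{balance}, $\rho\ge r^*$, and so $r^*\le n_{\min}\le r^*+1$. Under H\ref{balance} and H\ref{analytic},
\[
n_{\min}=\rho=r.
\]

P4) Under H\ref{analytic} and H\ref{two}, $\rho\ge r-1$, and so
\[
r-1\le n_{\min}\le r.
\]
All statements include infinite values of $r$, $r^*$ and $\rho$.
\end{theorem}

The reason for P2) is the following. When the regressor moves quickly, $n$ integrators register only $n$ moments of its distribution. For all but a few parameter values, this distribution can be changed so that these moments stay fixed while the mean of $\dot\psi$ moves. The regressor then imitates a disturbance and spends no disturbance energy. At each instant the controller can protect only a small neighborhood of an $n$-dimensional affine set of uncertainties. If the family is larger, some parameter value is unprotected nearly all the time. The proof counts only those components of $A$ that depend on $\x$, so additional states that do not read the regressor are of no help.

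Property H\ref{two} cannot be dropped from P4). The function $f=\theta+\frac12\sin\theta x$, with $|x|\le1$ and $\theta\in[1,2]$, has $r=\infty$. Yet the algorithm of \cite{TL} applies to it:
\[
u=-\psi-f(x,\psi+z),\qquad \dot z=\psi.
\]
With $\tilde\theta=\theta-\psi-z$ one gets $\dot{\tilde\theta}=-\kappa\tilde\theta-\eps$ and $\dot\psi=-\psi+\kappa\tilde\theta+\eps$, where $\frac12\le\kappa(t)\le\frac32$. Hence one state solves Problem \ref{local}.

\section{Main Results}

In an interconnection, too low an order costs boundedness itself. The index $i$ marks the quantities of the $i$-th subsystem.

\begin{theorem}[Solvability of the decentralized problem]\label{main}
Consider $q\ge2$ subsystems (\ref{plant}) with couplings (\ref{coupling}).

C1) If all $r_i^*$ are finite, controllers (\ref{switch}), of orders $r_i^*+1$, solve Problem \ref{network} for all $\beta$ and $C$. If all $r_i$ are finite, so do controllers (\ref{classical}), of orders $r_i$, provided $\lambda>(q-1)\beta$.

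C2) If one local controller has order $n_i<\rho_i$, then for every $\beta,C>0$ there is an unbounded motion, whatever the other controllers are.

C3) Let each subsystem satisfy H\ref{analytic} and at least one of H\ref{balance}, H\ref{two}. For any $\beta,C>0$, Problem \ref{network} is solvable by controllers of finite order if and only if every $f_i$ has a finite linear re-parametrization (\ref{linear}).
\end{theorem}

The lower bounds use fast regressors. To see how much of this is needed, we return to monotone parametrizations. The next property is a version of Assumptions 3 and 4 of \cite{TL} with a Lipschitz slope.

\begin{hyp}[Monotonicity]\label{monotone}
The function $f$ is continuous on $X\times\R^d$, and
\[
f(\x,\theta)-f(\x,\hat\theta)=\kappa(\x,\theta,\hat\theta)\,\alpha(\x)^T(\theta-\hat\theta),
\]
where $\alpha$ is continuous and $\kappa$ is positive and locally Lipschitz.
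\end{hyp}

With $R_0=\max_\Omega\|\theta\|$, consider the controller of order $d+1$
\begin{equation}\label{slow}
\begin{aligned}
u&=-k\psi-\psi^3-f(\x,\hat\theta),\\
\dot{\hat\theta}&=\psi\alpha(\x)-|\psi|(\|\hat\theta\|^2-R_0^2)_+\hat\theta,
&\hat\theta(0)&=0,\\
\dot k&=\psi^2,& k(0)&=1.
\end{aligned}
\end{equation}

\begin{theorem}[Role of the rate of the regressor]\label{rate}
\hfill

R1) Under H\ref{monotone}, controller (\ref{slow}) solves Problem \ref{local} for all regressors with bounded derivative. The bound need not be known. If every subsystem satisfies H\ref{monotone}, the same holds for Problem \ref{network}, for all $\beta,C$.

R2) Suppose that $f(\x^0,\cdot)\equiv0$ for some $\x^0\in X$. Let $M(t)\ge0$ be any function that tends to infinity. For a time-invariant controller and $\x(0)=\x^0$, the regressor in P2) can be chosen with $\|\dot\x(t)\|\le M(t)$ for all $t$.

R3) For all $n<\rho$ and $L,R,\delta>0$ there is a constant $M<\infty$ with the following property. Take any time-invariant controller of order $n$ such that $(A,U)$ is bounded by $L$ and is $L$-Lipschitz in $(\w,\x)$ for $\|\w\|\le R+1$. Then there are $\theta\in\Omega$, a regressor with $\|\dot\x\|\le M$ and a disturbance with $\|\eps\|_2\le\delta$ for which the solution with $\psi(0)=0$ has $\sup\|\w\|>R$ or $\|\psi\|_2>R$.
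\end{theorem}

Statement R3) concerns regressors of bounded rate only. For a fixed performance, a time-invariant controller of order below $\rho$ needs gains that diverge with the rate it must tolerate. The estimates for (\ref{classical}) and (\ref{switch}) do not involve that rate.

\paragraph{Examples}

(a) Let $f=\theta x+\frac12\sin\theta x$, $X=[-1,1]$, $\Omega=[1,2]$. This is the nonlinearity of the example in \cite{TL}, where its argument has a known derivative. Here a neighbor drives it. The monotonicity and growth conditions of \cite{TL} hold with $\alpha=x$. The realizability condition reads $\partial\Psi/\partial\psi=0$, $\partial\Psi/\partial x=\psi$ and has no solution.

Properties H\ref{balance} and H\ref{analytic} hold, and $r=\infty$ because $x$ and the functions $\sin\theta x$ are linearly independent. Hence $n_{\min}=\infty$. So no finite dynamic extension satisfying Assumption \ref{gain} can remove the realizability condition from \cite[Theorem 2]{TL} in general, if the couplings have integral bounds and controller states are to stay bounded. Both R1) and R2) apply. For a nondecreasing bound $|\dot x|\le M(t)$, a time-invariant solution of Problem \ref{local} therefore exists exactly when $M$ is bounded, and then order two suffices.

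(b) On the same sets, $f=\sum_{j=1}^m(\theta x)^{2j-1}$ is monotone and has a single parameter. By P3), $n_{\min}=m$.

(c) For Monod kinetics, $f=\theta_1x/(\theta_2+x)$, $X=[0,1]$, $\Omega=[1,2]^2$, the gradient at $x>0$ is a nonzero multiple of $(1,-\theta_1/(\theta_2+x))$. Thus H\ref{two} holds. Members with different poles are linearly independent, so $n_{\min}=r=\infty$ by P4).

(d) The dead zone $f=\operatorname{sign}(x)(|x|-\theta)_+$, with $X=[-1,1]$ and $\Omega=[\frac14,\frac34]$, is balanced. Its members have different corners and are linearly independent. Every flat contains only finitely many of them, so $n_{\min}=r^*=\infty$.

\section{Conclusion}

We have found the least order of a finite-gain adaptive controller, within one state, when the regressor has unrestricted rate. The result covers all balanced continuous families and all analytic families with two essential parameters. In both cases the order is a linear dimension of the family, however few parameters describe it.

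Three questions remain open. We have not decided between the two values in P4), or in the first part of P3). We have not classified unbalanced analytic families with only one essential parameter. Finally, C2) uses the integral bound (\ref{coupling}) with $C>0$, and we make no such claim for couplings bounded pointwise by the errors.

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{order}}

\paragraph{Property P1).}
Fix $T$ in the interval of existence and put $E=\|\eps\|_{2,T}$. Constants $c_0,c_1,\dots$ may depend on $\theta$ and the initial state, but not on $T$ or $\eps$.

For (\ref{classical}), the function $V=\psi^2+\|a(\theta)-\hat a\|^2$ satisfies
$\dot V=-2\lambda\psi^2+2\psi\eps\le-\lambda\psi^2+\eps^2/\lambda$. Hence
\begin{equation}\label{est1}
V(T)\le V(0)+E^2/\lambda,\qquad
\|\psi\|_{2,T}\le\sqrt{V(0)/\lambda}+E/\lambda.
\end{equation}

For (\ref{switch}) we prove
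\begin{equation}\label{est2}
\|\psi\|_{2,T}^2+\|\w\|_{\infty,T}\le c_1(1+\|\eps\|_{2,T}).
\end{equation}
Note that $k=1+\int_0^t\psi^2\ge1$. Wherever $\|\hat a\|^2-k\ge1$,
\[
\tfrac{d}{dt}(\|\hat a\|^2-k)\le2|\psi|\|\hat a\|-2\|\hat a\|^2-\psi^2\le0.
\]
Thus $\|\hat a\|^2\le k+1$ at all times, and $|f-g-\phi^T\hat a|\le2(B+1)\sqrt k$. Young's inequality gives
$\frac{d}{dt}\psi^2\le-\psi^2+8(B+1)^2+2\eps^2$. Therefore
\[
\psi^2\le c_0+2E^2\ \text{ on }[0,T],\qquad c_0=\psi(0)^2+8(B+1)^2.
\]

Write $f_\theta=g_m+\phi_m^Ta$. Call $b=4^j$ \emph{suitable} if $m(j)=m$ and $b\ge\|a\|^2$. The suitable numbers form a geometric progression with ratio $4^{2^m}$. Suppose $k(T)\ge2b$ for one of them. While $b\le k\le2b$ the correct flat is in use, and $(a-\hat a)^T\hat a\le0$ whenever $\|\hat a\|^2\ge k$. So $V=\psi^2+\|a-\hat a\|^2$ satisfies
\[
\dot V\le-2k\psi^2+2\psi\eps\le-k\dot k+\eps^2.
\]
Integration over this time interval yields
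\[
\tfrac32b^2\le c_0+2E^2+2\|a\|^2+2(b+1)+E^2\le c_0+3E^2+4b+2.
\]
Hence $b\le c_2(1+E)$. Consequently $k(T)<2b$ for the first suitable $b$ exceeding $c_2(1+E)$, and so $k(T)\le c_3(1+E)$. This proves (\ref{est2}). For $\eps\in L_2$, estimates (\ref{est1}) and (\ref{est2}) exclude finite escape and give P1).

\paragraph{Property P2).}
Choose a section with $r^*(\mathcal F_{\mu,c})>n$, and let $Y$ be the support of $\mu$. The set $\{\theta\in\Omega:\int f_\theta\,d\mu=c\}$ is compact. Delete from it every relatively open subset whose functions $f_\theta|_Y$ can be covered by countably many $n$-flats. The deleted set is a countable union of such subsets, so it can be covered in the same way. The remainder $P$ is therefore nonempty and compact. Moreover, for no nonempty relatively open $G\subset P$ can $\{f_\theta|_Y:\theta\in G\}$ be covered by countably many $n$-flats, since otherwise $G$ would have been deleted.

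Put $F=(A,U)$, $\e=(0,\dots,0,1)^T$ and $y=f(\x,\theta)+\eps$. The closed loop becomes
\begin{equation}\label{loop}
\dot\w=F(\w,\x,t)+\e y,
\end{equation}
in which $\theta$ does not appear. We construct $\x$ and $y$ first and choose $\theta$ last. Let $\x^0=\x(0)$. An \emph{input} on a compact interval is a smooth pair $(\x,y)$ with values in $X\times\R$ that equals $(\x^0,0)$ near both ends.

\begin{lemma}\label{burst}
Let $t_0\ge0$, $R>\|\w_0\|$ and $\zeta>0$, and let $G\subset P$ be nonempty and relatively open. There are $\theta\in G$ and an input on some interval $[t_0,t_1]$ such that
\[
\int_{t_0}^{t_1}(y-f(\x,\theta))^2dt<\zeta,
\]
the solution of (\ref{loop}) with $\w(t_0)=\w_0$ exists on $[t_0,t_1]$, and
\begin{equation}\label{damage}
\|\w(t_1)\|>R\qquad\text{or}\qquad\int_{t_0}^{t_1}\psi^2dt>1.
\end{equation}
\end{lemma}

Bursts caused by small disturbances have been used before to bound the performance of adaptive algorithms \cite{Tsakalis}. Step 3 below is a null-space argument in the spirit of \cite{CDD}, and Step 4 is the classical relaxation argument of Filippov and Wa\.zewski \cite{Aubin}.

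\medskip\noindent{\it Proof.}
Let $L\ge1$ be a Lipschitz constant of $F$ in $\w$ on the ball $\|\w\|\le R+2$. Fix an integer $N\ge n+2$ with $N>100L^2(n+1)/\zeta$.

{\it Step 1: candidates.}
Choose $\theta_1,\dots,\theta_N\in G$ successively, so that $f_i=f_{\theta_i}|_Y$ lies outside the affine hull of every set of at most $n+1$ earlier functions. This is possible by the property of $P$. Any $n+2$ of the $f_i$ are then affinely independent.

Consider vectors $\ell\in\R^N$ with at most $n+2$ nonzero entries, $\sum\ell_i=0$ and $\sum|\ell_i|=1$. For each of them, $\sum\ell_if_i$ is a nonzero continuous function on $Y$ with zero mean. It is thus not constant $\mu$-almost everywhere. These vectors form a compact set, so there is $\sigma\in(0,1]$ such that
\begin{equation}\label{sep}
\Big\|\sum\ell_if_i-s\Big\|_{L_1(\mu)}\ge\sigma
\quad\text{for all such $\ell$ and all }s\in\R.
\end{equation}

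{\it Step 2: an averaged trajectory.}
Put $\bar F(\w,t)=\int F(\w,\x,t)\,d\mu(\x)$ and consider
\begin{equation}\label{averaged}
\dot{\bar\w}=\bar F(\bar\w,t)+\e(c+\eta(t)),\qquad\bar\w(t_0)=\w_0.
\end{equation}
We choose $\eta=\sigma$ or $\eta=-\sigma$ on successive intervals of length $\tau=1/(2L)$. If either choice brings $\|\bar\w\|$ to $R+1$ within the current interval, take it and stop at the first such instant.

Otherwise let $\Delta$ be the difference of the two solutions, with last component $\Delta_\psi$. At time $s\le\tau$ after the start of the interval, Gronwall's inequality gives $\|\Delta\|\le2\sigma se^{Ls}$. Since $Lse^{Ls}<1$,
\[
\Delta_\psi\ge2\sigma s-L\sigma s^2e^{Ls}\ge\sigma s.
\]
Hence one choice gives $\int\bar\psi^2dt\ge\sigma^2\tau^3/12$ over the interval. Take it, and stop after at most $\lceil24/(\sigma^2\tau^3)\rceil$ intervals.

We obtain a solution on $[t_0,t_1]$ with $\|\bar\w\|\le R+1$, such that $\|\bar\w(t_1)\|=R+1$ or $\int_{t_0}^{t_1}\bar\psi^2dt\ge2$. In addition,
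\begin{equation}\label{budget}
\sigma^2(t_1-t_0)\le24/\tau^2+\sigma^2\tau\le100L^2.
\end{equation}
This bound depends on neither $\sigma$ nor $N$.

{\it Step 3: the regressor replaces $\eta$.}
Define
\[
Q_i(t,\x)=F(\bar\w(t),\x,t)+\e f(\x,\theta_i),\qquad
K_i(t)=\operatorname{conv}Q_i(t,X).
\]
The compact convex set $K_i(t)$ contains the mean of $Q_i(t,\cdot)$ under every probability measure on $X$. In particular, away from the switching instants,
\begin{equation}\label{base}
\dot{\bar\w}(t)-\e\eta(t)=\int Q_i(t,\x)\,d\mu(\x)\in K_i(t).
\end{equation}
We claim that, at each such $t$, also $\dot{\bar\w}(t)\in K_i(t)$ for all but at most $n+1$ indices $i$.

Regard $A$ and $U$, evaluated at $(\bar\w(t),\cdot,t)$, as functions of $\x$. Let $W=\operatorname{span}\{1,A_1,\dots,A_n\}\subset L_1(\mu)$. Suppose that for $n+2$ indices there are $s_i\in\R$ and $b_i\in\R^n$ with
\[
\|U+f_i-s_i-b_i^TA\|_{L_1(\mu)}<\sigma.
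\]
Any $n+2$ vectors in $\R^n$ are affinely dependent. So some $\ell$ supported on these indices has $\sum\ell_i=0$, $\sum\ell_ib_i=0$ and $\sum|\ell_i|=1$. Then $\|\sum\ell_if_i-\sum\ell_is_i\|_{L_1(\mu)}<\sigma$, contrary to (\ref{sep}).

Thus, apart from at most $n+1$ indices, the distance from $U+f_i$ to $W$ is at least $\sigma=|\eta(t)|$. For such an index, the Hahn--Banach theorem gives $v\in L_\infty(\mu)$ with $|v|\le1$ and
\[
\int v\,d\mu=0,\qquad\int vA\,d\mu=0,\qquad\int v(U+f_i)\,d\mu=\eta(t).
\]
Then $(1+v)\mu$ is a probability measure, and the mean of $Q_i(t,\cdot)$ under it is $\dot{\bar\w}(t)$. The claim follows.

The sets $Z_i=\{t:\dot{\bar\w}(t)\notin K_i(t)\}$ are measurable, because $\dot{\bar\w}$ is piecewise continuous and $K_i$ is continuous. Their measures add up to at most $(n+1)(t_1-t_0)$. Fix $i$ for which $Z_i$ has the least measure. Let $\eps^0=\eta$ on $Z_i$ and $\eps^0=0$ elsewhere. By (\ref{budget}) and (\ref{base}),
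\begin{equation}\label{cheap}
\int_{t_0}^{t_1}(\eps^0)^2dt\le\frac{100L^2(n+1)}{N}<\zeta,
\qquad \xi(t):=\dot{\bar\w}-\e\eps^0\in K_i(t)\ \text{ a.e.}
\end{equation}

{\it Step 4: an actual input.}
Let $\omega$ be a modulus of continuity of $Q_i$ in $t$ on $[t_0,t_1]\times X$. Divide $[t_0,t_1]$ into intervals of length at most $h$. On an interval with left end $s$, the mean of $\xi$ is within $\omega(h)$ of $K_i(s)$. Write the nearest point of $K_i(s)$ as a finite convex combination of values $Q_i(s,\x_j)$, and let $\x(t)=\x_j$ on the corresponding fractions of the interval.

Put $y=f(\x,\theta_i)+\eps^0$. Then $F(\bar\w,\x,t)+\e y-\dot{\bar\w}=Q_i(t,\x)-\xi$, and so
\[
\Lambda:=\sup_{t_0\le t\le t_1}\Big\|\int_{t_0}^t\big(F(\bar\w,\x,s)+\e y-\dot{\bar\w}\big)ds\Big\|
\le2\omega(h)(t_1-t_0)+2h\max\|Q_i\|.
\]
Now set $(\x,y)=(\x^0,0)$ near the ends and mollify. The regressor stays in $X$ by convexity. By dominated convergence, the changes in $\Lambda$ and in $\int(y-f(\x,\theta_i))^2dt$ can be made arbitrarily small. We thus obtain inputs for which this integral is below $\zeta$ and $\Lambda$ is arbitrarily small.

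Gronwall's inequality gives $\|\w-\bar\w\|\le\Lambda e^{L(t_1-t_0)}$ as long as $\|\w\|\le R+2$. For small $\Lambda$, the solution therefore exists on $[t_0,t_1]$ and satisfies (\ref{damage}). Take $\theta=\theta_i$. \hfill$\square$

\medskip
Suppose that P2) fails. Then for every $\theta$, every regressor starting at $\x^0$ and every $\eps$ with $\|\eps\|_2\le\delta$, the solution is bounded and $\psi\in L_2$. Call an input on $[0,T]$ a \emph{history} if the continuous function
\[
J_T(\theta)=\int_0^T(y-f(\x,\theta))^2dt
\]
satisfies $\min_PJ_T<\delta^2$. The solution of (\ref{loop}) exists along any history. Indeed, for a minimizing $\theta$, the disturbance $y-f(\x,\theta)$ extends continuously to $\R_+$ with norm at most $\delta$.

Start from the empty history, and at stage $l=1,2,\dots$ extend the current history twice.

First append an input of unit length with $\x=\x^0$ and with $y$ close in $L_2$ to $f(\x^0,\theta)$, where $\theta$ is a minimizer. If the approximation is close enough, the result is a history, say on $[0,T]$.

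Next choose $\zeta>0$ such that $G=\{\theta\in P:J_T(\theta)<\delta^2-\zeta\}$ is nonempty. Append the input of Lemma \ref{burst} for $t_0=T$, $\w_0=\w(T)$ and some $R>\max\{l,\|\w_0\|\}$. The result is again a history, on $[0,T_l]$.

Since $T_l\ge l$, this defines smooth $\x,y$ on $\R_+$. The compact sets $\{\theta\in P:J_{T_l}(\theta)\le\delta^2\}$ are nonempty and nested, so they have a common point $\theta^*$. The disturbance $\eps=y-f(\x,\theta^*)$ is continuous and has $\|\eps\|_2\le\delta$. By our supposition, $\w$ is bounded. Hence the second alternative in (\ref{damage}) holds at all late stages, and $\psi\notin L_2$. This contradiction proves P2).

\paragraph{Property P3).}
Under H\ref{balance} the family $\mathcal F$ is itself a section, so $\rho\ge r^*$. The remaining assertion follows from P1), P2) and the next lemma with $S=O$ and $Y=X$, because flats are closed.

\begin{lemma}\label{baire}
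Assume H\ref{analytic}. Let $S\subset O$ be a connected analytic submanifold, let $Y\subset X$ be compact, and put $\mathcal G=\{f_\theta|_Y:\theta\in S\}$. Then $r^*(\mathcal G)=r(\mathcal G)$.
\end{lemma}

\noindent{\it Proof.}
Let countably many $m$-flats cover $\mathcal G$. By Baire's theorem, one of them contains $f_\theta|_Y$ for all $\theta$ in a nonempty open subset of $S$. Choose at most $m$ points of $Y$ whose evaluations are coordinates on this flat. A function belongs to the flat exactly when its value at each $\x\in Y$ equals a certain affine function of its values at these points. For $f_\theta$, each of these relations is analytic in $\theta$, and so it holds on all of $S$. \hfill$\square$

\paragraph{Property P4).}
We need a section that loses only one dimension. It is classical that a general hyperplane section of an irreducible nondegenerate projective variety spans the hyperplane \cite{Harris}. We prove a local real analytic analogue that allows positive weights.

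\begin{lemma}\label{section}
Let $\mathcal V$ be a finite-dimensional space of analytic functions on a connected open set $O$. Suppose that it contains the constants and two functions with independent gradients at $\theta^0$. Let $\mathcal U\subset\mathcal V$ be nonempty, open and invariant under the addition of constants. Then there are a nonzero $g\in\mathcal U$ and a connected analytic hypersurface $S\subset O$ such that the elements of $\mathcal V$ vanishing on $S$ are exactly the multiples of $g$.
\end{lemma}

\noindent{\it Proof.}
Choose $g_0\in\mathcal U$ with $g_0(\theta^0)=0$ and $\nabla g_0(\theta^0)\ne0$. Choose $v_1\in\mathcal V$ whose gradient at $\theta^0$ is independent of that of $g_0$. Split the coordinates as $\theta=(s,b)\in\R\times\R^{d-1}$ so that $g_0'(\theta^0)\ne0$. Here primes and superscripts $(j)$ denote derivatives in $s$.

By the implicit function theorem, each $g$ in a neighborhood $\mathcal N\subset\mathcal U$ of $g_0$ vanishes on a graph
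\[
S_g=\{(s(b,g),b):b\in\mathcal B\},
\]
where $\mathcal B$ is a fixed open ball and $s(b,g)$ is analytic. Take $\mathcal N$ and $\mathcal B$ so small that, on $S_g$, we have $g'\ne0$ and $\nabla g$, $\nabla v_1$ are independent. In particular, $v_1$ is not constant on $S_g$.

Let $I_g=\{h\in\mathcal V:h|_{S_g}=0\}$, and take a point of $\mathcal N$ where $\dim I_g$ is least. There $I_g$ is the kernel of finitely many independent evaluations at points $(s(b_j,g),b_j)$. For nearby $g$ these evaluations stay independent, and their kernel contains $I_g$. By minimality it equals $I_g$. After replacing $\mathcal N$ by this smaller open set, $I_g$ depends smoothly on $g$. Thus, for $g\in\mathcal N$, $h\in I_g$ and $v\in\mathcal V$, there is a smooth curve $h_t\in I_{g+tv}$ with $h_0=h$. Write $\dot h\in\mathcal V$ for its derivative at $t=0$.

The derivative of $s(b,g+tv)$ at $t=0$ is $-v/g'$. Consequently, if $h_t^{(j)}$ vanishes on $S_{g+tv}$ for all small $t$, then
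\begin{equation}\label{variation}
\dot h^{(j)}=v\,h^{(j+1)}/g'\quad\text{on }S_g.
\end{equation}
For $j=0$, this shows that multiplication by $\chi=h'/g'$ preserves the finite-dimensional space $\mathcal V|_{S_g}$. That space contains $1$, hence all powers of $\chi$. So $\chi$ is a root of a nonzero polynomial with constant coefficients. As $S_g$ is connected,
\begin{equation}\label{constant}
h'/g'\text{ is constant on }S_g\quad\text{for all }g\in\mathcal N,\ h\in I_g.
\end{equation}
Therefore $I_g=\R g\oplus I_g^0$, where $I_g^0=\{h\in I_g:h'|_{S_g}=0\}$. It remains to show that $I_g^0=\{0\}$.

Let $h\in I_g^0$. By subtracting from $h_t$ the multiple of $g+tv$ given by (\ref{constant}), we may assume that $h_t\in I_{g+tv}^0$. Formula (\ref{variation}) with $j=0$ gives $\dot h\in I_g$. With $j=1$ it gives
\[
\dot h'/g'=v\,h''/(g')^2\quad\text{on }S_g.
\]
The left side is constant by (\ref{constant}). Taking $v=1$ and then $v=v_1$ shows that $h''=0$ on $S_g$. Hence $\dot h\in I_g^0$.

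Suppose that, for some $j\ge1$ and every $g\in\mathcal N$, the $j$-th derivatives of all elements of $I_g^0$ vanish on $S_g$. This applies to $h_t$ and to $\dot h$. Formula (\ref{variation}) with $v=1$ then gives $h^{(j+1)}=0$ on $S_g$. By induction, all derivatives of $h$ in $s$ vanish on $S_g$. By analyticity, $h$ vanishes on an open set, and hence on $O$. \hfill$\square$

\medskip
The kernel $f(\x,\theta)-f(\x,\theta^0)$ has rank $r$. So the constants and the functions $f(\x,\cdot)$, $\x\in X$, span a space of dimension $r+1$ on $O$. By H\ref{two}, the functions $1$, $f(\x_1,\cdot)$, $f(\x_2,\cdot)$ are independent. For any finite $m$ with $2\le m\le r$, extend them to an independent system $1,f(\x_1,\cdot),\dots,f(\x_m,\cdot)$, with span $\mathcal V$. Apply Lemma \ref{section} to
\[
\mathcal U=\Big\{\sum_{j=1}^m\mu_jf(\x_j,\cdot)-c:\ \mu_j>0,\ c\in\R\Big\},
\]
and scale the resulting $g$ so that $\sum\mu_j=1$.

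Let $\mu$ have mass $\mu_j$ at $\x_j$. The vectors $(f(\x_j,\theta))_{j=1}^m$, $\theta\in S$, belong to $\mathcal F_{\mu,c}$. Up to a factor they satisfy exactly one affine relation, so their affine hull has dimension $m-1$. Lemma \ref{baire} gives $r^*(\mathcal F_{\mu,c})\ge m-1$. Hence $\rho\ge r-1$, also when $r=\infty$. Together with P1) and P2), this proves P4). \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

Put $\Sigma_T=\sum_i\|\psi_i\|_{2,T}$ along a motion. For controllers (\ref{switch}), inequalities (\ref{est2}) and (\ref{coupling}) give $\Sigma_T^2\le c_4(1+\Sigma_T)$. For controllers (\ref{classical}), inequality (\ref{est1}) gives
\[
\Sigma_T\le c_5+\frac{(q-1)\beta}{\lambda}\Sigma_T.
\]
In both cases $\Sigma_T$ is bounded uniformly in $T$. By (\ref{coupling}), so are the norms $\|\eps_i\|_{2,T}$, and then the states are bounded. If $T^*=\infty$, each $\dot\psi_i$ is the sum of a bounded function and an $L_2$ function. Thus $\psi_i\in L_2$ is bounded and uniformly continuous, and it tends to zero by Barbalat's lemma. This proves C1).

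For C2), let $n_1<\rho_1$. Give the first subsystem the parameter, regressor and disturbance of P2) with $\delta=C$. Give the others arbitrary parameters and constant regressors. If $\w_1$ is unbounded, put $\eps_j=0$ for $j\ge2$. The maximal joint solution is then an unbounded motion.

Otherwise $\|\psi_1\|_{2,T}\to\infty$. Put $\eps_j=0$ for $j\ge3$. Let $\eps_2$ be a train of disjoint continuous pulses, of which the $l$-th equals $l$ on an interval of unit length. Start the $l$-th pulse so late that $\beta\|\psi_1\|_{2,T}$ already exceeds the $L_2$ norm of the first $l$ pulses together. Then (\ref{coupling}) holds along the maximal joint solution. If this solution were bounded, it would exist on $\R_+$, and $u_2$ would be bounded by Assumption \ref{gain}. But on the $l$-th unit interval $\psi_2$ would increase by at least $l-\max|f_2|-\sup|u_2|$, a contradiction. This proves C2).

Under the hypotheses of C3), $r_i=\infty$ implies $\rho_i=\infty$ by P3) or P4). So C3) follows from C1) and C2). \hfill$\square$

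\subsection{Proof of Theorem \ref{rate}}

\paragraph{Statement R1).}
Let $\|\dot\x\|\le M$. In this part, constants may also depend on $M$. From (\ref{slow}),
\[
\tfrac12\tfrac{d}{dt}\|\hat\theta\|^2
\le|\psi|\,\|\hat\theta\|\big(\|\alpha\|-(\|\hat\theta\|^2-R_0^2)_+\|\hat\theta\|\big).
\]
So $\hat\theta$ stays in a fixed ball, and $\|\dot{\hat\theta}\|\le c_6|\psi|$. Along the solution we therefore have $0<D_1\le\kappa\le D$ for some constants $D_1,D$, and $|\dot\kappa|\le c_7(M+|\psi|)$ almost everywhere.

We weight the error by the unknown slope, as is done for unknown control gains in \cite{Ge}:
\[
V=\psi^2/\kappa+\|\theta-\hat\theta\|^2.
\]
In $\dot V$ the terms containing $\alpha$ cancel, and the term containing $(\|\hat\theta\|^2-R_0^2)_+$ is nonpositive. By Young's inequality,
\begin{align*}
\dot V&\le-\frac2D(k\psi^2+\psi^4)+\frac2{D_1}|\psi\eps|
+\frac{c_7}{D_1^2}(M+|\psi|)\psi^2\\
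&\le-\Big(\frac{2k}{D}-c_8\Big)\dot k+\eps^2.
\end{align*}
Integration gives
\[
V(T)+\frac{k(T)^2-1}{D}-c_8(k(T)-1)\le V(0)+\|\eps\|_{2,T}^2.
\]
This implies (\ref{est2}), which settles Problem \ref{local}. The proof of C1) then settles Problem \ref{network}.

\paragraph{Statement R2).}
Repeat the proof of P2), using only regressors that satisfy $\|\dot\x(t)\|\le M(t)$. Modify each stage as follows. Continue the current history by $(\x,y)=(\x^0,0)$. This leaves $J_T$ unchanged, since $f(\x^0,\cdot)\equiv0$. By the supposition made in that proof, the solution stays bounded, and so it has a limit point $\w^*$.

Apply Lemma \ref{burst} with $t_0=0$, $\w_0=\w^*$ and $R>\max\{l,\|\w^*\|\}$, and with $G,\zeta$ chosen as before. The resulting regressor has a finite maximal rate. The strict inequalities (\ref{damage}) persist for initial states near $\w^*$. By time invariance, they also persist for any starting time. Append this input after waiting for at least one unit of time, at an instant when $\w$ is close enough to $\w^*$ and after which $M(t)$ exceeds that rate. The rest of the proof is unchanged.

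\paragraph{Statement R3).}
Fix $\x(0)=\x^0\in X$. We may assume that $\|\z(0)\|\le R$, since otherwise there is nothing to prove. Consider the pairs formed by $\z(0)$ and the restriction of $F=(A,U)$ to $\{\|\w\|\le R+1\}\times X$. By the Arzel\`a--Ascoli theorem, the pairs satisfying the stated bounds form a compact set in the uniform topology.

Extend each $F$ by composing it with the projection onto the ball, and apply P2). We obtain $\theta$, $\x$, $\eps$ and a finite $T$ such that $\|\w\|\le R+\frac12$ on $[0,T]$, and $\|\w(T)\|>R$ or $\|\psi\|_{2,T}>R$. Change $\x$ after $T$ so that it is eventually constant, which makes its derivative bounded. By Gronwall's inequality, the same data violate the same bound for all nearby pairs, and their solutions stay in the ball $\|\w\|<R+1$ up to time $T$. Finitely many such neighborhoods cover the compact set. Let $M$ be the largest rate of the corresponding regressors. \hfill$\square$

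\end{document}
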